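# MCAG: Bayes-Optimal Matrix Completion with Arbitrary Social and Item Similarity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary matrix completion with social and item similarity graphs that are arbitrary weighted graphs. The user and item clusters follow ferromagnetic Ising models on these graphs. We design a polynomial-time algorithm, MCAG (Matrix Completion with Arbitrary Graphs). Under a mild decay condition on correlations, it attains the Bayes-optimal mean squared error whenever ratings are flipped with probability at least $0.147$. At lower noise it attains this error with an explicit constant factor more ratings; the factor is below $1.09$ at flip probability $0.1$. For every noise level, under a moment condition, we also determine the sharp sample threshold for nontrivial completion and show that MCAG achieves it.

## I. Introduction

Many recommender systems know which users are friends and which items resemble each other. Such graphs provably reduce the number of ratings needed for matrix completion [1]–[4]. These guarantees assume that the graphs come from stochastic block models (SBMs), and the algorithm MC2G of Zhang, Suh, Suh and Tan [1] starts by clustering each graph on its own.

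Real networks have short cycles, hubs and geometry, and may carry only local information about preferences. MC2G performed well on two real networks in [1], but its guarantee does not cover them. This raises a basic question: *for the two graphs actually given, what is the smallest achievable error, and can an efficient algorithm attain it?*

We treat the graphs as fixed and model homophily by a ferromagnetic Ising prior on each. This is the binary form of the Laplacian penalty in graph-regularized matrix completion [5], [6]. The posterior is then a spin glass on a graph that need not resemble a tree, even locally.

### A. Main contributions

1. We prove that MCAG attains the Bayes-optimal error, up to any fixed additive constant, when the flip probability is at least $(1-1/\sqrt2)/2$ (Theorem 1). There is thus no statistical–computational gap. We make no assumption on degrees, girth or expansion, and the decay condition admits critical priors and sublinear sample sizes.

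2. We show that the threshold for nontrivial completion is
$$N^*=\frac{nm}{\rho^2\|C_1\|_F\|C_2\|_F},$$
where $\rho$ is the reliability of a rating and $C_1,C_2$ are the prior correlation matrices (Theorem 2). The gains from the two graphs multiply.

3. Both results rest on a new inequality for all Ising ferromagnets (Lemma 1). It bounds the value of additional observations by the accuracy already achieved. With it, we compare message passing directly with the Bayes estimator.

### B. Related works

The works [1]–[4] concern exact recovery with SBM graphs. Our rating matrix is that of the basic model in [2].

With independent labels, our problem is a bipartite version of the labelled SBM [7]. For the two-community SBM, Mossel, Neeman and Sly [8] showed that belief propagation after a global initialization is optimal at high signal-to-noise ratio. The range was enlarged in [9], and Yu and Polyanskiy [10] settled it for all parameters. These arguments use a tree recursion, which general side graphs do not provide. For empty side graphs, our results add nothing essential to this line of work.

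The closest model we know is that of Dell'Abate and Budzynski [11]. They place an Ising prior and the observations on the same random regular graph and apply the non-rigorous cavity method. They find no hard phase for ferromagnetic couplings, but a glassy phase for strong antiferromagnetic ones. They leave observations on a different graph to future work.

We borrow several tools. The correlation inequality is due to Ding, Song and Sun [12]; Bauerschmidt and Dagallier [13] used it to control covariances under arbitrary fields. Linear estimators and channel comparisons are standard on trees [14], [15]. Pinning is due to Montanari [16]. Our initialization adapts the self-avoiding path method of Hopkins and Steurer [17], with color coding [18]. The global-to-local design follows [1], [8].

### C. Outline

Section II defines the model, and Section III describes MCAG. Section IV states the theorems, which are proved in Sections V and VI. Four lemmas are proved in the appendices.

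## II. Problem statement

There are $n$ users and $m$ items. The social graph has nonnegative rational edge weights $J_{ia}$. The user labels $\sigma\in\{\pm1\}^n$ have law
$$\mu_1(\sigma)\propto\exp\Big(\sum_{i<a}J_{ia}\sigma_i\sigma_a\Big).$$
The item labels $\tau\in\{\pm1\}^m$ are independent of $\sigma$ and have the analogous law $\mu_2$ on the item graph. The nominal matrix is $M=\sigma\tau^\top$. Write $C_1=\mathbb E\sigma\sigma^\top$ and $C_2=\mathbb E\tau\tau^\top$. We omit the subscript when a statement applies to both sides.

### A. Observations

The learner knows both weighted graphs and a fixed $\rho\in(0,1)$. It observes a Poisson number of ratings, with mean $N$. Each rating is a triple $(u,v,z)$, where the user $u$ and item $v$ are independent and uniform, and
$$\mathbb P(z\mid\sigma,\tau,u,v)=\tfrac12(1+\rho zM_{uv}),\qquad z=\pm1 .$$
The flip probability is therefore $(1-\rho)/2$. We let $N\to\infty$, with $n$, $m$ and the graphs depending on $N$.

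### B. Objective

The loss of an estimate $\widehat M$ is $\|\widehat M-M\|_F^2/(nm)$, and its expectation is the MSE. Let $\mathrm{mmse}(N)$ be the minimum MSE over all estimators, with no computational restriction. The zero matrix has loss $1$.

## III. MCAG: A computationally efficient, statistically optimal algorithm

Define
$$k(b)=\frac{1-b^2}{(1-\rho^2b^2)^2},\qquad K=\max_{0\le b\le1}k(b)=\begin{cases}1,&\rho^2\le\frac12,\\[2pt] \dfrac1{4\rho^2(1-\rho^2)},&\rho^2>\frac12.\end{cases}$$

MCAG uses *windows* with parameters $\delta>0$ and $D\ge1$. Choose a symmetric relation on users such that
$$C_{ia}\ge\delta\ \Longrightarrow\ i\sim a\ \Longrightarrow\ C_{ia}\ge\delta/2 .$$
Call a user *light* if it is related to at most $Dn/N$ users. For light $i$, let $S_i$ be the set of light users related to $i$. Otherwise let $S_i=\emptyset$. Then
$$|S_i|\le Dn/N,\qquad a\in S_i\iff i\in S_a. \tag{1}$$
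Put $W_1(i,a)=C_1(i,a)\mathbf 1\{a\in S_i\}$. Item windows and $W_2$ are defined in the same way. Stage 1 uses coarse windows and Stage 3 uses finer ones. All constants are chosen in Section V.

### A. Information splitting

MCAG needs only $(1-\zeta)KN$ ratings in expectation, for a small constant $\zeta>0$. It splits them at random into three Poisson samples. Part a has mean $\lambda=(1-3\zeta)KN$, and parts b and c each have mean $\zeta KN$.

### B. Algorithm description

*Stage 1 (Weak recovery).* Take an odd $L=\Theta(\log N)$. For distinct ratings $e_1,\dots,e_L$ of part a, with $e_l=(u_l,v_l,z_l)$, form
$$W_1(i,u_1)\,z_1\,W_2(v_1,v_2)\,z_2\,W_1(u_2,u_3)\,z_3\cdots z_L\,W_2(v_L,j).$$
Color the ratings independently and uniformly with $L$ colors. Sum this product over the sequences whose colors are all distinct, and divide by $p_L=L!/L^L$. Let $P_{ij}$ be the average of the result over $\lceil N/p_L\rceil$ independent colorings.

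Draw a constant number of random columns of $P$. Rescale each nonzero one to norm $\sqrt n$, clip its entries to $[-4/c_0,4/c_0]$, and multiply by $c_0/4$. This gives a list of vectors $\hat\sigma\in[-1,1]^n$.

*Stage 2 (Hints).* Let $r_0=c_0^2/16$. Consider each $\hat\sigma$ and each $\hat r$ in a grid of $[r_0,1]$ with mesh $N^{-1/4}$. Convert every rating $(u,v,z)$ of part b into a *hint* $(v,h)$. Here $h$ is $z$ times an independent random sign with mean $\hat\sigma_ur_0/\hat r$.

*Stage 3 (Local refinements of users and items).* For each set of hints, compute messages at levels $1,\dots,T+1$, where $T$ is even. Odd levels belong to items and even levels to users. At level one,
$$\varphi_1(j)=\frac{\mathbb E_{\mu_2}[\tau_j\Lambda]}{\mathbb E_{\mu_2}[\Lambda]},\qquad \Lambda=\prod_{\text{hints }(v,h):\,v\in S_j}(1+\rho r_0h\tau_v),$$
and $\varphi_1(j;e)=\varphi_1(j)$ for every rating $e$. At an even level $t$, for a user $i$ and an excluded rating $e_0$,
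$$\varphi_t(i;e_0)=\frac{\mathbb E_{\mu_1}[\sigma_i\Lambda]}{\mathbb E_{\mu_1}[\Lambda]},\qquad \Lambda=\prod_{e\ne e_0:\,u_e\in S_i}\big(1+\rho z_e\varphi_{t-1}(v_e;e)\sigma_{u_e}\big).$$
The product runs over part a. Odd levels $t\ge3$ are defined symmetrically. With no rating excluded, form the candidate $\widehat M_{ij}=\varphi_T(i)\varphi_{T+1}(j)$.

*Stage 4 (Selection).* Add two more candidates: the zero matrix and, if $P\neq0$, the matrix $c_0\sqrt{nm}\,P/\|P\|_F$. Output the candidate minimizing
$$1+\frac{\|\widehat M\|_F^2}{nm}-\frac{2}{\rho\zeta KN}\sum_{(u,v,z)\in\text{part c}}z\widehat M_{uv}. \tag{2}$$

### C. Computational complexity

For each coloring, dynamic programming over the set of used colors and the last rating evaluates Stage 1 in time $2^L\,\mathrm{poly}(n,m,N)$.

A zero-field Ising ferromagnet on any graph can be sampled to inverse-polynomial total variation error in polynomial time [19], [20]. We replace $\mu_1,\mu_2$ by flip-symmetrized empirical laws of polynomially many samples, and define $\sim$ by thresholding the empirical correlations at $3\delta/4$.

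This replacement changes the MSE bounds by $o(1)$. Stage 1 is affected only through $o(1)$ changes in the quantities $\alpha_\ell,\beta_\ell$ of Appendix C. In Stage 3, a random output entry depends continuously on a tight number of marginals, each on a tight number of sites (Appendix D). We therefore use exact expectations below. The running time is polynomial, with an exponent that depends on the target accuracy.

## IV. Theoretical guarantees of MCAG and information-theoretic lower bounds

### A. The decay condition

For independent uniform users $I,I'$, let $R_1(s)=N\,\mathbb P(C_1(I,I')\ge s)$. This is the expected number of ratings given by users whose correlation with a random user is at least $s$. Define $R_2$ similarly and put $R=\max\{R_1,R_2\}$. We assume
$$\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\int_0^\delta\log\big(1+R(s)\big)\,ds=0. \tag{A}$$

Condition (A) is unchanged if $N$ is multiplied by a constant. It implies that $R(s)=O(1)$ for each fixed $s>0$. Consequently, the average entry $\bar C$ of each correlation matrix tends to zero, since $\bar C\le s+R(s)/N$.

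**Remark 1.** Put $n_{\rm eff}=n^2/\|C_1\|_F^2$ and $m_{\rm eff}=m^2/\|C_2\|_F^2$. Markov's inequality gives $R_1(s)\le N/(n_{\rm eff}s^2)$. Hence (A) holds for *all* graphs when $N=O(\min\{n_{\rm eff},m_{\rm eff}\})$. It also holds for square grids at the critical temperature with $N\asymp n\asymp m$, where $R(s)=O(s^{-8})$.

### B. Theoretical guarantees of MCAG

**Theorem 1 (Performance of MCAG).** *Assume (A) and fix $\epsilon>0$. There is a constant $\zeta>0$ such that MCAG, with suitable constants and $(1-\zeta)KN$ ratings in expectation, satisfies*
$$\mathrm{MSE}\le\mathrm{mmse}(N)+\epsilon$$
*for all large $N$. In particular, if $\rho^2\le1/2$, the Bayes-optimal error is attained within $\epsilon$ in polynomial time from the same ratings.*

**Remark 2.**

1. For $\rho^2\le1/2$, the theorem gives $\mathrm{mmse}((1-\zeta)N)\le\mathrm{mmse}(N)+\epsilon$. The optimal error therefore has no jump as a function of the sample size.
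2. For flip probabilities $0.1$ and $0.05$, we have $K<1.09$ and $K<1.63$. We do not know whether $K$ can be replaced by $1$ when $\rho^2>1/2$.
3. The theorem treats two clusters per side and known weights. Condition (A) excludes magnetized priors, under which the clusters have unequal sizes.

### C. Information-theoretic lower bound

Recall that $N^*=nm/(\rho^2\|C_1\|_F\|C_2\|_F)=\sqrt{n_{\rm eff}m_{\rm eff}}/\rho^2$.

**Theorem 2 (Sharp threshold).** *Let $\rho\in(0,1)$ be arbitrary.*

*(a) If (A) holds and $\limsup N/N^*\le1$, then $\mathrm{mmse}(N)\to1$.*

*(b) Suppose that $\operatorname{tr}(C_1/n)^3$ and $\operatorname{tr}(C_2/m)^3$ are $O(N^{-2})$. Then (A) holds. If $\liminf N/N^*>1$, then MCAG, run on $N$ ratings with $K$ replaced by $1$, has $\limsup\mathrm{MSE}<1$.*

**Remark 3.** Without graphs, $N^*=\sqrt{nm}/\rho^2$. The social graph divides this by $\|C_1\|_F/\sqrt n$, and the item graph by $\|C_2\|_F/\sqrt m$. For example, take two paths with $n=m$ and edge correlation $1-n^{-\alpha}$, where $0<\alpha<1$. The moment condition holds for $N\asymp N^*$, and $N^*\sim n^{1-\alpha}/\rho^2$.

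## V. Proof of Theorem 1

### A. Probes and correlation inequalities

Brackets $\langle\cdot\rangle$ denote posterior expectation given the data under consideration. Unless stated otherwise, Cov and Var also refer to the posterior. We use three published facts.

- **(F1)** [21, Ch. 3] In a ferromagnet with arbitrary external fields, covariances of spins are nonnegative. At zero field, $C_{ii'}\ge C_{ia}C_{ai'}$.
- **(F2)** [12, Thm. 1.1] With arbitrary fields, $\langle\sigma_i\mid\sigma_a=1\rangle-\langle\sigma_i\mid\sigma_a=-1\rangle\le2C_{ia}$. Equivalently, $\mathrm{Cov}(\sigma_i,\sigma_a)\le C_{ia}\mathrm{Var}(\sigma_a)$.
- **(F3)** [22] If flipping $\sigma_a$ changes $f$ by at most $f_a$ and $g$ by at most $g_a$, then $|\mathrm{Cov}_{\mu_1}(f,g)|\le\frac14\sum_{a,a'}f_ag_{a'}C_{aa'}$.

Suppose we add an observation $z$ of a sign $X$, with likelihood $(1+rzX)/2$. Then $\langle f\rangle$ changes by $rz\,\mathrm{Cov}(f,X)/(1+rz\langle X\rangle)$. Averaging over $z$, the covariance of $f$ and $g$ decreases by
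$$\frac{r^2\,\mathrm{Cov}(f,X)\,\mathrm{Cov}(g,X)}{1-r^2\langle X\rangle^2}. \tag{3}$$

When $X=\sigma_a$, we call this observation a *probe* at $a$ of *reliability* $r$. The site and reliability are observed. For a finite measure $\nu$ on $[0,1]$, *$\nu$-probes* means that each site independently receives a Poisson process of probes whose reliabilities have intensity $\nu/n$. Let $\pi$ be the unit mass at $r=1$. The *profile* of $\nu$ is
$$\hat\nu(b)=\int\frac{r^2(1-b^2)}{1-r^2b^2}\,\nu(dr),\qquad0\le b<1 .$$
We call $\hat\nu(0)$ its *strength*. Note that $\hat\nu(b)\le\hat\nu(0)$, and that $p\pi$ has constant profile $p$.

The derivative of a Poisson expectation in its intensity is the integrated effect of adding one point [23, Thm. 19.1]. Suppose the measure at site $a$ moves linearly from $\nu_a$ to $\nu'_a$ as $\theta$ goes from $0$ to $1$. Then (3) gives
$$-\frac{d}{d\theta}\mathbb E\,\mathrm{Cov}(f,g)=\frac1n\sum_a\mathbb E\Big[\frac{\mathrm{Cov}(f,\sigma_a)\mathrm{Cov}(g,\sigma_a)}{\mathrm{Var}(\sigma_a)}(\hat\nu'_a-\hat\nu_a)(|\langle\sigma_a\rangle|)\Big]. \tag{4}$$
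Terms with zero variance are zero. For $f=g$, this is the derivative of $\mathbb E\langle f\rangle^2$.

If all the data are probes, the posterior is a ferromagnet with fields. By (3), (4) and (F1), every entry of $V=\mathbb E\,\mathrm{Cov}(\sigma)$ is then nonincreasing when a probe is added or the profiles increase.

For $\nu$-probes of strength $\gamma>0$, sum $rz$ over the probes at each site $a$. Given $\sigma$, these sums are independent, with mean $\gamma\sigma_a/n$ and variance $\gamma/n$. Comparison with the best linear estimator from these sums gives
$$V\preceq C(I+\gamma C/n)^{-1}\preceq(n/\gamma)I. \tag{5}$$

Finally, define
$$H(y,b)=\frac{y^2(1-b^2)}{1-\rho^2b^2y^2},\qquad\Phi[\nu](b)=\frac1n\sum_i\mathbb E\,H\big(\mathbb E[\sigma_i\mid\nu\text{-probes}],b\big).$$
Let $\Phi^S[\nu]$ be the same average when the $i$th term uses only the probes in $S_i$. We have $0\le H(y,b)\le y^2$. The function $H$ is $2K$-Lipschitz in $y$ and uniformly Lipschitz in $b$.

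Let $\langle\cdot\rangle'$ include one extra probe at $i$, of reliability $\rho b$. Formula (3) gives
$$H(\langle\sigma_i\rangle,b)=k(b)\Big(\mathbb E\big[\langle\sigma_i\rangle'^{\,2}\mid\text{data}\big]-\rho^2b^2\Big). \tag{6}$$

The following inequality is the core of the proof.

**Lemma 1.** *For any ferromagnet, let $\nu$ have strength $\gamma>0$ and put $x=\Phi[\nu](0)$. For all $p\ge0$ and $b\in[0,1)$,*
$$\Phi[\nu+p\pi](b)\le\Phi[\nu](b)+k(b)\log(1+px/\gamma).$$

*Proof.* Let $w_l$ be the eigenvalues of $C/n$, which are nonnegative and sum to one. Put $\psi(\gamma)=\sum_lw_l^2/(1+\gamma w_l)$. By (5),
$$x=1-\operatorname{tr}V/n\ge\gamma\psi(\gamma). \tag{7}$$
Jensen's inequality gives $-\psi'\ge\psi^2$, so $(1/\psi)'\ge1$. Hence $\psi(\gamma+p)\le1/(\gamma/x+p)$.

Let $V^{(p)}$ be the mean posterior covariance under $(\nu+p\pi)$-probes. By (4) and (F2),
$$\frac d{dp}\mathbb E\langle\sigma_i\rangle'^{\,2}=\frac1n\sum_a\mathbb E\frac{\mathrm{Cov}'(\sigma_i,\sigma_a)^2}{\mathrm{Var}'(\sigma_a)}\le\frac1n\sum_aC_{ia}\,\mathbb E\,\mathrm{Cov}'(\sigma_i,\sigma_a)\le\frac1n\sum_aC_{ia}V^{(p)}_{ia}.$$
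The average of the last expression over $i$ is $\operatorname{tr}(CV^{(p)})/n^2$. Since $C\succeq0$, (5) bounds this by $\psi(\gamma+p)$. Integrate in $p$ and apply (6). ∎

The next lemma shows that windows lose little information.

**Lemma 2.** *Assume (A) and fix $B,\eta,\xi>0$. There are $\delta,D$ such that the following hold for large $N$, for every $\nu$ of mass at most $BN$ and strength at least $\eta N$.*

*(i) Let $\mathcal O_i$ be the $\nu$-probes in $S_i$, and let $\mathcal P_i$ be independent $BN\pi$-probes outside $S_i$. Then*
$$\frac1n\sum_i\mathbb E\big(\mathbb E[\sigma_i\mid\mathcal O_i,\mathcal P_i]-\mathbb E[\sigma_i\mid\mathcal O_i]\big)^2\le\xi .$$

*(ii) For all $b$, $|\Phi[\nu](b)-\Phi^S[\nu](b)|\le\xi$.*

*Proof.* See Appendix A. ∎

We also record that (4) and (F2) give
$$\Phi^S[p\pi](0)\le p\|W\|_F^2/n^2. \tag{8}$$

### B. Analysis of the Bayes estimator

Give the Bayes estimator its $N$ ratings together with *pins*. These are $U\pi$-probes on both $\sigma$ and $\tau$, where $U$ is uniform on $[0,\sqrt N]$. For the resulting posterior, set
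$$A_1(b)=\frac1n\sum_iH(\langle\sigma_i\rangle,b),\qquad A_2(b)=\frac1m\sum_jH(\langle\tau_j\rangle,b).$$
Inequalities between functions of $b$, including their error terms, are understood uniformly in $b$.

**Lemma 3.** *Assume (A). Then $1-\mathrm{mmse}(N)\le\mathbb E[A_1(0)A_2(0)]+o(1)$. Moreover, let $\nu$ be deterministic, with mass $O(N)$ and strength $\Omega(N)$. Then*
$$\rho^2NA_2\le\hat\nu+o_P(N)\quad\Longrightarrow\quad A_1\le\Phi_1[\nu]+o_P(1).$$
*The same holds with the sides exchanged.*

*Proof.* See Appendix B. ∎

Fix $\epsilon\le1/2$ and set $\zeta=\epsilon^3/(400K^2)$. We prove the theorem with $7\epsilon$ in place of $\epsilon$.

If $1-\mathrm{mmse}(N)<2\epsilon$, the zero candidate suffices. We therefore restrict attention to those $N$ with $1-\mathrm{mmse}(N)\ge2\epsilon$. For a deterministic sequence $y$, Lemma 3 then gives
$$A_\ell(0)\le y+o_P(1)\quad\Longrightarrow\quad y\ge\epsilon\ \text{ for large }N. \tag{9}$$

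### C. Analysis of Stages 1 and 2

Put $\Theta=\rho^2\|W_1\|_F\|W_2\|_F/(nm)$.

**Lemma 4.** *For suitable coarse windows, $\liminf N\Theta\ge1+\epsilon/32$.*

*Proof.* Choose windows by Lemma 2, with $B=1$, $\eta=\rho^2\epsilon/2$ and $\xi=\epsilon^2/64$. Let $y_0=1$ and $y_{t+1}=\Phi[\rho^2Ny_t\pi](0)$, alternating between the two sides.

Since $A_\ell(b)\le A_\ell(0)$, induction with Lemma 3 shows that $y_t$ bounds the corresponding $A_\ell(0)$ up to $o_P(1)$. By (9), $y_t\ge\epsilon$ for each fixed $t$ and large $N$. This also supplies the strength condition at the next step.

Put $x=\Phi[\frac12\rho^2Ny_t\pi](0)$. Lemma 1 at $b=0$ gives
$$y_{t+1}\le x+\log(1+x)\le2x-x^2/4 .$$
In particular $x\ge y_{t+1}/2$, so $y_{t+1}+y_{t+1}^2/16\le2x$. On the user side, Lemma 2 and (8) give
$$2x\le\rho^2Ny_t\|W_1\|_F^2/n^2+\epsilon^2/32 .$$
Hence $(1+\epsilon/32)y_{t+1}\le\rho^2Ny_t\|W_1\|_F^2/n^2$. The item side is the same. Therefore
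$$\epsilon\le y_{2t}\le\big(N\Theta/(1+\epsilon/32)\big)^{2t}$$
for every fixed $t$ and large $N$, which proves the claim. ∎

It follows that $\lambda\Theta\ge1+\epsilon/64$ for large $N$.

**Lemma 5.** *Assume (A), and suppose $\lambda\Theta\ge1+\kappa$ for a constant $\kappa>0$. Take $L=\Theta(\log N)$ odd, with $(1+\kappa/2)^L\ge N^2$. For every $\epsilon>0$ there is $c_0=c_0(\epsilon,\kappa,D,\rho)\in(0,1)$ such that, for large $N$, with probability at least $1-\epsilon$,*
$$P\ne0\qquad\text{and}\qquad\sum_{i,j}P_{ij}M_{ij}\ge c_0\sqrt{nm}\,\|P\|_F .$$

*Proof.* See Appendix C. ∎

On this event, Cauchy–Schwarz shows that the squared cosine between a column of $P$ and $\sigma$ has average at least $c_0^2$. A fraction at least $c_0^2/2$ of the columns thus have absolute cosine at least $c_0/2$. Drawing $\lceil2c_0^{-2}\log(1/\epsilon)\rceil$ columns finds one of them, except with probability $\epsilon$.

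Clipping changes the normalized inner product with $\sigma$ by at most $c_0/4$. Hence, with probability at least $1-2\epsilon$, some $\hat\sigma$ has $r=\hat\sigma^\top\sigma/n$ satisfying $|r|\ge r_0$.

Take the grid point $\hat r$ nearest to $|r|$. Condition on the labels and Stage 1. The hints then occur at uniformly random items, and a hint at $v$ has mean
$$\rho r(r_0/\hat r)\tau_v=\pm\rho r_0\big(1+O(N^{-1/4})\big)\tau_v .$$
The global sign is irrelevant, since reversing all hints reverses all messages and preserves $\widehat M$.

Up to this sign, we can couple the hints with *ideal hints* so that each differs with probability $O(N^{-1/4})$. Ideal hints are $\nu_1$-probes on $\tau$, independent of $\sigma$ and part a given $\tau$, where $\nu_1$ has mass $\zeta KN$ at reliability $\rho r_0$.

### D. Analysis of Stage 3

Use the fine windows, and define measures $\nu_t$ recursively. On the side belonging to level $t$, take a uniform site and the posterior mean $Y_t$ of its label given the $\nu_t$-probes in its window. Let $\nu_{t+1}$ be $\lambda$ times the law of $\rho|Y_t|$. Put $x_t=\mathbb EY_t^2=\Phi^S[\nu_t](0)$. Then
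$$\hat\nu_{t+1}=\rho^2\lambda\,\Phi^S[\nu_t]. \tag{10}$$

**Lemma 6.** *With ideal hints, Stage 3 has MSE $1-x_Tx_{T+1}+o(1)$. A uniformly random output entry depends on a tight number of hints.*

*Proof.* See Appendix D. ∎

The coupling above therefore changes the MSE by $o(1)$. It remains to compare $x_Tx_{T+1}$ with the Bayes estimator. Set
$$\Delta=\frac{\epsilon^2}{16K},\qquad d_1=\frac1{r_0^2\zeta K},\qquad d_{t+1}=\max\Big\{\frac\epsilon K,\Big(1-\frac\Delta2\Big)d_t\Big\},\qquad\Gamma=1+Kd_1 .$$
Choose an even $T$ with $d_T=\epsilon/K$. Choose the fine windows by Lemma 2, with
$$B=K,\qquad\eta=\min\{\rho^2r_0^2\zeta,\ \rho^2\epsilon/(4\Gamma)\},\qquad\xi=\zeta\epsilon/(2\Gamma^2).$$

Write $A^{(t)}=A_1$ for even $t$ and $A^{(t)}=A_2$ for odd $t$. We claim that, for $t\le T+1$,
$$\hat\nu_t(0)\ge\eta N,\qquad\rho^2NA^{(t-1)}\le\hat\nu_t+d_t\hat\nu_t(0)+o_P(N). \tag{11}$$
This holds at $t=1$, because $d_1\hat\nu_1(0)=\rho^2N$.

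Assume (11) at level $t$. Apply Lemma 3 to $\nu_t+d_t\hat\nu_t(0)\pi$, followed by Lemmas 1 and 2. This gives
$$A^{(t)}\le\Phi^S[\nu_t]+K\log(1+d_tx_t)+\Gamma\xi+o_P(1).$$
At $b=0$, (9) now yields $\epsilon\le x_t(1+Kd_t)+\Gamma\xi$. Hence
$$x_t\ge\frac{\epsilon}{2(1+Kd_t)}\ge\frac\epsilon{2\Gamma}.$$
By (10), this proves the strength bound at level $t+1$. It also gives $\Gamma\xi\le\zeta x_t$ and $d_tx_t\ge4\Delta$.

Since $\log(1+y)\le(1-\Delta)y$ for $y\ge4\Delta$, we obtain
$$A^{(t)}\le\Phi^S[\nu_t]+x_t\big(K(1-\Delta)d_t+\zeta\big)+o_P(1). \tag{12}$$
Multiply by $\rho^2N$, and use (10) and $N/\lambda\le(1+4\zeta)/K$. This gives (11) at level $t+1$, with the coefficient $d_{t+1}$ replaced by
$$4\zeta+(1+4\zeta)\big((1-\Delta)d_t+\zeta\big)\le\Big(1-\Delta+\frac{10\zeta K}{\epsilon}\Big)d_t\le\Big(1-\frac\Delta2\Big)d_t .$$
The induction is complete.

For $t=T$ and $t=T+1$, (12) gives $A^{(t)}(0)\le x_t+2\epsilon+o_P(1)$. By Lemma 3,
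$$1-x_Tx_{T+1}\le\mathrm{mmse}(N)+4\epsilon+o(1). \tag{13}$$

### E. Analysis of Stage 4 and the overall error

Conditioned on the labels and candidates, (2) is an unbiased estimate of the loss, with variance $O(1/N)$. There are $O(N^{1/4})$ candidates. The expected largest estimation error is therefore $o(1)$, and the output has expected loss within $o(1)$ of the best candidate.

If Stage 1 fails, which has probability at most $2\epsilon$, the zero candidate has loss $1$. Combining this with Lemma 6 and (13) gives
$$\mathrm{MSE}\le\mathrm{mmse}(N)+6\epsilon+o(1).$$
This proves Theorem 1. ∎

## VI. Proof of Theorem 2

(a) Suppose $1-\mathrm{mmse}(N)\ge2\epsilon$ along a subsequence. Lemma 4 gives $\liminf N\Theta>1$ along it. However, $\|W_\ell\|_F\le\|C_\ell\|_F$, so $N\Theta\le N/N^*$. This is a contradiction.

(b) In the notation of Lemma 1,
$$1/n_{\rm eff}=\sum_lw_l^2\le\Big(\sum_lw_l^3\Big)^{1/2}=O(1/N).$$
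The same holds for items, so (A) follows from Remark 1.

By (7), $\Phi_1[p\pi](0)\ge p/n_{\rm eff}-p^2\sum_lw_l^3$. Take $p=\eta N$ and apply Lemma 2 and (8). We obtain
$$N\|W_1\|_F^2/n^2\ge N/n_{\rm eff}-O(\eta)-\xi/\eta,$$
and similarly for items. Choose $\eta$, then $\xi$, and then $\zeta$ sufficiently small. With $\lambda=(1-3\zeta)N$, this gives $\lambda\Theta\ge1+\kappa$ for some $\kappa>0$.

By Lemma 5, the candidate $c_0\sqrt{nm}\,P/\|P\|_F$ has loss at most $1-c_0^2$ with probability at least $1/2$. Stage 4 therefore achieves $\mathrm{MSE}\le1-c_0^2/2+o(1)$. ∎

## Appendix A: Proof of Lemma 2

Call $i$ *good* if every user related to it is light. If $i$ is not good, then (F1) gives more than $Dn/N$ users whose correlation with $i$ is at least $\delta^2/4$. The fraction of such $i$ is at most $R(\delta^2/4)/D$, and each contributes at most $1$ in (i).

For good $i$, all sites outside $S_i$ have $C_{ia}<\delta$. Turn on $p\pi$-probes outside $S_i$, with $p$ increasing from $0$ to $BN$. The mean square in (i) is the resulting increase in $\mathbb E\langle\sigma_i\rangle^2$.

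Let $\gamma=\hat\nu(0)$. Let $V^{(p)}$ be the mean covariance under $\min\{1,p/\gamma\}\nu$-probes at all sites. This measure has profile below both $\hat\nu$ and $p$, and has strength $\min\{\gamma,p\}$. By (4), (F2) and entrywise monotonicity,
$$\frac d{dp}\mathbb E\langle\sigma_i\rangle^2\le\frac1n\sum_{a:\,C_{ia}<\delta}C_{ia}V^{(p)}_{ia}.$$

The entries of $V^{(p)}$ lie in $[0,1]$. By (5), their average is at most $1/\gamma+1/p$. Also,
$$C_{ia}\mathbf 1\{C_{ia}<\delta\}\le\int_0^\delta\mathbf 1\{C_{ia}\ge s\}\,ds .$$
The total contribution of good users is therefore at most
$$\int_0^\delta\!\int_0^{BN}\Big(\frac1\gamma+\min\Big\{\frac{R(s)}N,\frac1p\Big\}\Big)dp\,ds\le\int_0^\delta\Big(\frac B\eta+2\log\big(1+BR(s)\big)\Big)ds .$$
By (A), we can make this arbitrarily small by choosing $\delta$, and then handle the remaining users by choosing $D$. This proves (i).

The $\nu$-probes outside $S_i$ can be generated from $\mathcal P_i$ by thinning and adding noise. Thus (i), with a smaller $\xi$, and the Lipschitz bound on $H$ imply (ii). ∎

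## Appendix B: Proof of Lemma 3

*Pinning.* Consider the pins together with any other data whose conditional law does not depend on $U$. By (4), the derivative of $\mathbb E\,m^{-1}\sum_j\langle\tau_j\rangle^2$ in $U$ is at least $\mathbb E\|\mathrm{Cov}(\tau)\|_F^2/m^2$. Averaging over $U$ gives
$$\mathbb E\|\mathrm{Cov}(\tau)\|_{\rm op}/m\le N^{-1/4}. \tag{14}$$
For every $f$, we also have
$$\sum_j\mathrm{Cov}(f,\tau_j)^2\le\mathrm{Var}(f)\,\|\mathrm{Cov}(\tau)\|_{\rm op}. \tag{15}$$
The same bounds hold for $\sigma$. In particular, $\langle\sigma_i\tau_j\rangle-\langle\sigma_i\rangle\langle\tau_j\rangle$ tends to zero in average mean square. This proves the first assertion.

*Interpolation.* Fix $b$ and $\xi$. Choose windows by Lemma 2, with $B\ge2$ large enough for $\nu$.

Let $\mathcal D_i$ consist of the pins and the ratings whose user is outside $S_i$. For $\theta\in[0,1]$, add the following to $\mathcal D_i$:

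- ratings from users in $S_i$, at $1-\theta$ times their original intensity;
- $\theta\nu$-probes in $S_i$;
- one probe at $i$ of reliability $\rho b$.

At most $(1+B)D+1$ observations are added in expectation. By (3), (14) and (15), each contributes at most $N^{-1/4}$ to the average mean square change of the posterior means, on either side. Thus $A_1$ and $A_2$, computed from the original data or any interpolated data, differ from their versions given $\mathcal D_i$ by $o(1)$ in expected supremum norm. This is uniform in $i$ and $\theta$.

Put $\omega=(A_1(b)-\Phi_1[\nu](b))_+$, and let $\omega_i$ be its version given $\mathcal D_i$. Then $\mathbb E|\omega-\omega_i|=o(1)$. Define $J(\theta)=\mathbb E[\omega_i\langle\sigma_i\rangle^2]$ in the interpolated system. Differentiating conditionally on $\mathcal D_i$ gives
$$J'(\theta)=\frac1n\sum_{a\in S_i}\mathbb E\,\omega_i\bigg[\frac{\mathrm{Cov}(\sigma_i,\sigma_a)^2}{\mathrm{Var}(\sigma_a)}\hat\nu(|\langle\sigma_a\rangle|)-\frac Nm\sum_j\frac{\rho^2\mathrm{Cov}(\sigma_i,\sigma_a\tau_j)^2}{1-\rho^2\langle\sigma_a\tau_j\rangle^2}\bigg].$$

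Now
$$\mathrm{Cov}(\sigma_i,\sigma_a\tau_j)=\mathrm{Cov}(\sigma_i,\sigma_a)\langle\tau_j\rangle+\mathrm{Cov}\big((\sigma_i-\langle\sigma_i\rangle)\sigma_a,\tau_j\big),$$
and $\langle\sigma_a\tau_j\rangle=\langle\sigma_a\rangle\langle\tau_j\rangle+\mathrm{Cov}(\sigma_a,\tau_j)$. By (14) and (15), both remainders vanish on average over $j$. Since $\rho<1$, the second term in the bracket equals
$$\frac{\mathrm{Cov}(\sigma_i,\sigma_a)^2}{\mathrm{Var}(\sigma_a)}\,\rho^2NA_2(|\langle\sigma_a\rangle|)$$
up to an error of expected absolute value $o(N)$.

The hypothesis on $A_2$ and $|S_i|\le Dn/N$ give $J'(\theta)\ge-o(1)$. Comparing $J(0)$ with $J(1)$ and using (6), we obtain
$$\mathbb E[\omega A_1(b)]\le\frac1n\sum_i\mathbb E\Big[\omega_iH\big(\mathbb E[\sigma_i\mid\mathcal D_i,\mathcal O_i],b\big)\Big]+o(1). \tag{16}$$

*Removing the cavity data.* A pin falls in $S_i$ with probability at most $D/\sqrt N$. Apart from such pins, $\mathcal D_i$ can be generated from $\mathcal P_i$, the independent vector $\tau$, and independent randomness. By Lemma 2(i), deleting $\mathcal D_i$ from the conditional mean in (16) costs at most $2K\sqrt\xi+o(1)$.

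Put $f_i(\sigma)=\mathbb E[H(\mathbb E[\sigma_i\mid\mathcal O_i],b)\mid\sigma]$ and $f=n^{-1}\sum_if_i$. Given $\sigma$, the probes $\mathcal O_i$ are independent of $\mathcal D_i$. Replacing $\omega_i$ by $\omega$, we get
$$\mathbb E[\omega A_1(b)]\le\mathbb E[\omega f]+2K\sqrt\xi+o(1).$$

A given site is probed with probability at most $BN/n$ and lies in at most $Dn/N$ windows. Flipping its label therefore changes $f$ by at most $BD/n$. By (F3), the prior variance of $f$ is $O(\bar C)=o(1)$. Its mean is $\Phi_1^S[\nu](b)\le\Phi_1[\nu](b)+\xi$. Hence
$$\mathbb E\,\omega^2=\mathbb E\big[\omega\big(A_1(b)-\Phi_1[\nu](b)\big)\big]\le\xi+2K\sqrt\xi+o(1).$$
Since $\xi$ is arbitrary, $\omega\to0$ in probability. The Lipschitz bound in $b$ makes the conclusion uniform. ∎

## Appendix C: Proof of Lemma 5

Define
$$Z_1=\frac\lambda n\operatorname{diag}(\sigma)W_1\operatorname{diag}(\sigma),\qquad\alpha_1=\frac{\mathbf 1^\top Z_1\mathbf 1}n,\qquad\beta_1=\frac{\operatorname{tr}Z_1^2}\lambda,$$
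and likewise $Z_2,\alpha_2,\beta_2$. By (1), $\|Z_\ell\|_{\rm op}$ and $\beta_\ell$ are at most $KD$. Since $\rho^2\sqrt{\beta_1\beta_2}=\lambda\Theta>1$, both $\beta_\ell$ are also bounded below.

We have $\mathbb E\alpha_\ell=\beta_\ell$, and (F3) bounds the variance of $\alpha_\ell$ by $O(\bar C)$. With probability $1-o(1)$, therefore, $\alpha_\ell=\beta_\ell+o(1)$ and
$$\vartheta:=\rho^2\alpha_1\alpha_2/\sqrt{\beta_1\beta_2}\ge1+\kappa/2 .$$
Condition on such labels. Put $X=\sum_{i,j}P_{ij}M_{ij}/(nm)$ and $Y=\|P\|_F^2/(nm)$. The multivariate Mecke formula [23, Thm. 4.4] gives
$$\bar X:=\mathbb EX=\lambda^{-1}\rho^L(\alpha_1\alpha_2)^{(L+1)/2}.$$

*Diagrams.* Expand $X^2$ and $Y$ over pairs of sequences. Group the terms by the partial matching that records which positions carry the same rating. Suppose $q$ ratings are shared. Averaging over colorings contributes a factor in $[0,1+1/N]$ that depends only on $q$ and equals $1$ when $q=0$.

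Draw a user vertex and an item vertex for each distinct rating. Add the endpoints $i,j$, which are separate for the two sequences in $X^2$ and shared in $Y$. Draw an edge for each of the $2L+2$ kernel factors. Every vertex has degree one or two, and a vertex of degree two meets one edge from each sequence. The components are thus paths and even cycles.

Give a user path with $l$ edges the value $\mathbf 1^\top Z_1^l\mathbf 1/n$, and a user cycle with $l$ edges the value $\operatorname{tr}Z_1^l/\lambda$. Treat item components similarly. Apart from the coloring factor, the Mecke formula evaluates the diagram as
$$\lambda^{-2-q+\#\text{cycles}}\,\rho^{2L-2q}\prod_{\text{components}}\text{value}.$$
A single edge has value $\alpha_\ell$, and a double edge has value $\beta_\ell$. Any component with $l$ edges has absolute value at most $(KD)^l$.

Double edges link shared ratings and shared endpoints into *strings*, which are consecutive in both sequences. Along a string, the double edges alternate between the two sides. Let $g$ be $q$ minus the number of double edges, and let $c$ count the cycles of length at least four.

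Call a vertex *free* if it has degree two and is not on a double edge. There are $2g$ free vertices for $X^2$ and $2g+2$ for $Y$. Every edge that is neither isolated nor double meets a free vertex. Hence, for a constant $c_1$, the absolute contribution of the diagram is at most
$$\bar X^2\,c_1^{\,g+2}\,\vartheta^{-q}\,\lambda^{c-g}. \tag{17}$$

*The second moment of $X$.* The empty matching contributes $\bar X^2$. Every other matching has $g\ge1$ strings and $c\le g/2$. Specifying the starts, length and direction of each string gives at most $(2L^3)^g$ matchings. Summing (17) shows that $\mathbb EX^2=(1+o(1))\bar X^2$.

*The mean of $Y$.* Suppose first that $q<L$. There are two endpoint strings and $g\ge0$ other strings. The edge preceding the first unshared rating of the first sequence joins a free vertex to a vertex of degree one. That free vertex lies on no cycle. Since cycles have even length, they use at most $2g$ free vertices, so $c\le g/2$.

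Let $q_0,q_1$ count the ratings in the endpoint strings. These diagrams contribute at most
$$\bar X^2\sum_{q_0,q_1\ge0}\vartheta^{-q_0-q_1}\sum_{g\ge0}c_1^{\,g+2}(2L^3)^g\lambda^{-g/2}=O(\bar X^2).$$

If $q=L$, use $c\le(g+1)/2$. Only the identity matching has $g=-1$. The total contribution is $O(L^2\lambda\vartheta^{-L}\bar X^2)=o(\bar X^2)$.

Thus $\mathbb EY=O(\bar X^2)$. Chebyshev's and Markov's inequalities give $X\ge\bar X/2$ and $Y=O(\bar X^2/\epsilon)$ with probability at least $1-\epsilon$. This proves the lemma. ∎

## Appendix D: Proof of Lemma 6

*An ideal forest.* Start with a root of level $T$ centered at a uniform user and an independent root of level $T+1$ centered at a uniform item.

A node of level $t\ge2$ carries an independent Poisson process of ratings, with the intensity of part a restricted to its window. Each rating creates a child of level $t-1$, centered at the rating's other end. A node of level one carries the ideal hints in its window. Give every node an independent copy of the label vector on its side. Generate each rating from the copies of the parent and child, and each hint from the copy of its node.

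In this forest, Stage 3 computes exact posterior means. Indeed, a child's subtree is independent of its parent's labels. Given a child's message $\varphi$, the connecting rating is a probe of reliability $\rho|\varphi|$, up to a known sign. By induction, a level-$t$ node receives $\nu_t$-probes in its window.

The two roots are independent. The product of their messages therefore has MSE
$$1-2x_Tx_{T+1}+x_Tx_{T+1}=1-x_Tx_{T+1}.$$

*Coupling the positions.* The forest is a thinning of a bounded-depth Galton–Watson forest with Poisson$(KD)$ offspring and independent uniform centers. Counting hints as leaves, its size has bounded second moment.

Consider a rating or hint, and a node other than its carrier or its child. The center of that node is independent of the observation's position. By (1), the observation lies in that node's window with probability at most $D/N$. The probability of any such collision is therefore $O(1/N)$.

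Reveal the actual Poisson processes window by window. Until a collision occurs, their unrevealed parts can be coupled exactly with those of the forest. The actual computation and the ideal forest thus have the same positions with probability $1-o(1)$.

*Coupling the labels.* Each node uses labels only at its center and at the observed sites in its window. Fix a bound on the size of the forest. By (F3), the total variation distance between using one common label vector and using independent copies is at most a constant times
$$\sum C_{aa'},$$
where the sum runs over sites used by distinct nodes on the same side.

In the dominating forest, these sites are independent across nodes, and each takes any given value with probability at most $1/n$, or $1/m$ for items. The expected sum is $O(\bar C)=o(1)$. Letting the size bound grow completes the coupling. Since the loss is bounded, the lemma follows. ∎
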